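\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ek}{\mathbb{E}_\kappa}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Cb}{\overline{\mathcal{C}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tg}{\tilde g}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sys}[1]{(\mathrm{S}_{#1})}

\title{An integral test for the duality method in jump models\\ with nonlinear wealth dynamics}
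\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Junca and Serrano gave a system of equations that is sufficient for optimal investment and consumption in a jump model with convex constraints and concave margin payments. We determine when this system, taken without its technical side conditions, is also necessary. We allow general Inada utilities, any filtration, and several assets whose returns are special It\^o semimartingales satisfying two non-degeneracy assumptions. Fix all data except the interest rate and the drift. Then the system characterizes optimal strategies in every \emph{tame} market, meaning a viable market with a predictable bound in probability on future growth, if and only if an explicit integral of marginal utility against the jump measure diverges. If the solvency constraint is added to the constraint set, the system characterizes optimality in every viable market with finite value, and it has a solution when the value function grows sublinearly. For one asset with bounded compound Poisson jumps, a fixed margin function and a compact interval of solvent portfolios, the test is equivalent to solvability of the original system for all bounded coefficients.
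\end{abstract}

\section{Introduction}

This paper determines when the convex duality method of Junca and Serrano \cite{JS14} reaches the optimal investment and consumption strategy. Their investor trades in a market driven by a marked point process and keeps the portfolio proportion in a closed convex set $K$. Frictions, such as a spread between borrowing and lending rates, enter through a concave function $g$ of that proportion. Their main theorem \cite[Theorem 4.5]{JS14} is a verification result: if a portfolio and a state price density, built from the conjugate $\tg_K$ of $g$ over $K$, solve a certain system, then the portfolio is optimal. The method comes from the diffusion models of Cuoco and Liu \cite{CL}, and in \cite{JS21} Junca and Serrano carry the verification argument to multidimensional semimartingales. Verification does not tell us whether the system has a solution.

Existence of optimal strategies is well understood. See Kramkov and Schachermayer \cite{KS99,KS03}, Karatzas and \v{Z}itkovi\'c \cite{KZ} and Mostovyi \cite{Mo}, and, for nonlinear dynamics, Mnif and Pham \cite{MP} and Nguyen-Thanh \cite{NT}. These works obtain the dual optimizer in an enlarged domain, and it need not have the form required in \cite{JS14}. Without frictions or constraints, that form amounts to being a local martingale deflator, which can fail when prices jump \cite[Example 5.1$'$]{KS99}. The cause is that the constraint keeping wealth nonnegative after a jump may bind, in spite of the Inada condition.

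For logarithmic and power utility this effect is described by Goll and Kallsen \cite{GK}, Hurd \cite{Hu}, Karatzas and Kardaras \cite{KK} and Nutz \cite{N1,N2}. In particular, \cite{N2} characterizes existence of the optimal martingale measure for power utility in L\'evy models. For general utilities on the half-line, the results we know of are sufficient conditions in frictionless markets. The dual optimizer is a local martingale if prices are continuous (Larsen and \v{Z}itkovi\'c \cite{LZ}) and, more generally, if ratios of wealth processes are $\sigma$-bounded (Kramkov and Weston \cite[Proposition 4.2]{KW}). The latter condition already fails for uniformly distributed jumps.

Our main result, Theorem \ref{main}, gives an exact criterion. Let $\nu_t$ be the jump kernel of the returns and $K^0_t$ the set of portfolios in $K$ for which no jump makes wealth negative. Call $p\in K^0_t$ \emph{critical} if $K^0_t$ and $K$ have different normal cones at $p$. Let $m(t,v)$ be the marginal utility of wealth $v$ at time $t$ for an agent who can only store cash. The test is
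\[
\int_{\{p\cdot z<-1/2\}}|z|\,m\bigl(t,v(1+p\cdot z)\bigr)\,\nu_t(dz)=\infty\quad\text{for all critical $p$ and all $v>0$.}
\]
Under the non-degeneracy assumptions of Section \ref{sec3} we prove the following.
\begin{itemize}
\item[(a)] In a viable market with finite value, the system of \cite{JS14} with $K^0_t$ in place of $K$ is necessary and sufficient for optimality. It has a solution if the value function grows sublinearly.
\item[(b)] If the test holds, the same is true of the original system in every tame market (Definition \ref{tame}). Tameness is not needed if relative risk aversion is at most one, as in all the examples of \cite{JS14}.
\item[(c)] If the test fails, there are an interest rate and a drift giving a tame market in which an optimal strategy exists and the original system has no solution.
\end{itemize}
The test does not involve $g$, and no Markov structure or growth condition on marginal utility at zero is assumed. We drop some technical side conditions of \cite{JS14}, listed in Remark \ref{compare}.

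The new content is in (b) and (c). Part (a) adapts known arguments, mainly from \cite{KS03,Ka,N1}. Part (b) rests on a lower bound for the state price density just after a jump. Part (c) is an inverse problem, because the test may fail at a single random point of a curved boundary, and the optimal portfolio must be steered exactly there. We solve an auxiliary problem on a simplex having this point as a vertex, and then recover the interest rate and the drift from its state price density.

Section \ref{sec2} sets up the model, and Section \ref{sec3} states the standing assumptions and the test. Section \ref{sec4} proves the main result. Section \ref{sec5} returns to marked point processes with bounded coefficients and evaluates the test in examples. It also replaces $\sigma$-boundedness by the test in the main theorem of \cite{KW}, and shows that tameness cannot be omitted.

\section{Market model, wealth equation and utility maximization problem}\label{sec2}

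Let $(\Omega,\F,\Prob)$ carry a filtration $(\F_t)_{t\in[0,T]}$ satisfying the usual conditions, with $T<\infty$ and $\F_0$ trivial. Unless stated otherwise, ``a.e.'' refers to $\Prob\otimes dt$. The following data are fixed.
\begin{itemize}
\item An $\R^d$-valued local martingale $M$ with $M_0=0$ and $d\langle M^c\rangle_t=a_t\,dt$, whose jump measure $N(dz,dt)$ has compensator $\nu_t(dz)\,dt$.
\item A closed convex set $K\subset\R^d$ containing $0$, and a predictable margin payment function $g(t,p)$ that is finite and concave in $p\in\R^d$. We assume $g(t,0)=0$ and $\int_0^T|g(t,p)|\,dt<\infty$ a.s.\ for each $p$.
\item Utilities $U_1(t,\cdot)$ and $U_2$ that are strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, with derivatives decreasing from $\infty$ to $0$. They are extended to $0$ by continuity. Both $U_1$ and $\partial_xU_1$ are continuous on $[0,T]\times(0,\infty)$.
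\end{itemize}

A \emph{market} is a pair $(r,b)$ of predictable processes with integrable paths, where the interest rate $r$ is bounded below and $b$ is the vector of expected excess returns. Put $B_t=\exp\int_0^tr_s\,ds$ and $L_t=\int_0^tb_s\,ds+M_t$, so that prices follow $dS^i_t=S^i_{t-}(r_t\,dt+dL^i_t)$. We write $\beta\ge1$ for a constant such that $B_s\le\beta B_t$ whenever $s\le t$.

A predictable $K$-valued portfolio $\pi$ and a predictable consumption rate $c\ge0$ with integrable paths generate the wealth
\begin{equation}\label{wealth}
dV_t=V_{t-}\bigl\{[r_t+g(t,\pi_t)]\,dt+\pi_t\cdot dL_t\bigr\}-c_t\,dt,\qquad V_0=x>0.
\end{equation}
The pair $(\pi,c)$ belongs to the admissible class $\A(x)$ if $(\pi,g(\cdot,\pi))$ is integrable with respect to the vector semimartingale $(L_t,t)$ and $V\ge0$.

We treat terminal wealth as consumption at $T$. Thus we set $c_T=V_T$ and $\kappa=dt+\delta_T$, and we let $U(t,\cdot)$ be $U_1(t,\cdot)$ for $t<T$ and $U_2$ for $t=T$. The inverse of $\partial_xU(t,\cdot)$ is denoted by $I(t,\cdot)$. A \emph{plan} is a finite process $c\ge0$ that is predictable on $[0,T)$ and has $\F_T$-measurable $c_T$. With $\Ek[h]=\E\int_{[0,T]}h\,d\kappa$, the problem is
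\[
\vartheta(x)=\sup_{(\pi,c)\in\A(x)}J(c),\qquad J(c)=\Ek[U(\cdot,c)],
\]
where $J(c)=-\infty$ if the negative part is not integrable. A pair is \emph{optimal} if $J(c)=\vartheta(x)<\infty$. Sections \ref{sec2}--\ref{sec4} also cover the problem without consumption, with the same proofs: take $\kappa=\delta_T$ and let plans vanish on $[0,T)$.

It is useful to let the investor discard money. Consider the closed convex set
\[
G_t=\{(p,l)\in K\times\R:\ l\le g(t,p)\}.
\]
A \emph{fund} is a strictly positive stochastic exponential $X=\mathcal E\bigl(\int(r+\ell)\,dt+\int\pi\cdot dL\bigr)$ with $(\pi_t,\ell_t)\in G_t$. In particular $B$ is a fund. Let $\Cs(x)$ be the set of plans $c$ such that $\int c/X\,d\kappa\le x$ for some fund $X$. We then say that $X$ \emph{finances} $c$, with wealth
\begin{equation}\label{xi}
V=X\xi,\qquad \xi_t=x-\int_0^t\frac{c_s}{X_s}\,ds.
\end{equation}
Let $\Cb(x)$ be the closure of $\Cs(x)$ in $\Prob\otimes\kappa$-measure.

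\begin{definition}\label{tame}
A market is \emph{viable} if the terminal values of funds are bounded in probability. It is \emph{tame} if, in addition, there is a finite predictable process $k\ge1$ such that
\[
\Prob(X_T\le k_\tau X_\tau\mid\F_\tau)\ge1/k_\tau\quad\text{for all funds $X$ and all stopping times $\tau\le T$.}
\]
\end{definition}

Viability is the usual absence of unbounded profit with bounded risk. Tameness prevents a jump from revealing arbitrarily good investment opportunities. The process $k$ need not be bounded.

\begin{lemma}\label{pool}
\begin{itemize}
\item[(i)] We have $\Cs(x)+\Cs(x')\subset\Cs(x+x')$. The set $\Cs(x)=x\Cs(1)$ is convex and contains all small positive constants.
\item[(ii)] If $c\in\Cs(x)$ has wealth $V$ and $\tau\le T$ is a stopping time, then $\int_{[\tau,T]}c\,d\kappa\le\beta V_\tau X_T/X_\tau$ for some fund $X$.
\item[(iii)] If $(\pi,c)\in\A(x)$, then $c\in\Cb(x)$. If also $c_T>0$, then $(\pi,g(\cdot,\pi))$ generates a fund that finances $c$ from $x$.
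\item[(iv)] In a viable market, every $c\in\Cs(x)$ is dominated by the plan of a pair in $\A(x)$, and $\vartheta(x)=\sup_{\Cs(x)}J=\sup_{\Cb(x)}J$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $V^1,V^2\ge0$ satisfy $dV^i=V^i_-\{(r+\ell^i)\,dt+\pi^i\cdot dL\}-c^i\,dt$, with $(\pi^i,\ell^i)\in G$ and $c^i$ of any sign. Their sum satisfies the same equation with $c^1+c^2$ and with the average of the $(\pi^i,\ell^i)$ weighted by $V^i_-$. We take the average to be $0$ if both weights vanish. It lies in $G$, and it generates a fund if both $(\pi^i,\ell^i)$ do, or if $V^2=\eps B$. This gives (i). It also shows that admissible plans lie in $\Cs(x+\eps)$ for all $\eps>0$, hence in $\Cb(x)$. For (ii), take $V^1=V$ and $V^2_t=B_t\int_\tau^{t\vee\tau}c_s/B_s\,ds$.

If $c_T>0$ in (iii), then $V,V_->0$ because zero is absorbing. Hence $1+\pi\cdot\Delta M=V/V_->0$, and \eqref{xi} solves \eqref{wealth}.

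For (iv), let $X$ finance $c$. The processes $X\exp\int[(g(t,\pi)-\ell)\wedge n]\,dt$ are funds, so viability gives $\int_0^T(g(t,\pi)-\ell)\,dt<\infty$. We may therefore replace $\ell$ by $g(\cdot,\pi)$. Next let $c^n\in\Cs(x)$ converge $\Prob\otimes\kappa$-a.e.\ to $c$, and let $\eps\in\Cs(x)$ be a positive constant. Fatou's lemma applied to $(1-h)c^n+h\eps$ gives $\sup_{\Cs(x)}J\ge(1-h)J(c)+hJ(\eps)$. Let $h\downarrow0$ and use (iii).
\end{proof}

\section{Main assumptions: local characteristics and the integral test}\label{sec3}

The set of \emph{solvent portfolios} is the closed convex set
\[
K^0_t=\{p\in K:\ \nu_t(\{z:1+p\cdot z<0\})=0\}.
\]
It is the intersection of $K$ with the natural constraints of \cite{KK}. The portfolio of any fund lies in $K^0_t$ a.e. We assume from now on that, for a.e.\ $(\omega,t)$,
\begin{itemize}
\item[(A1)] $K^0_t$ has non-empty interior;
\item[(A2)] no recession direction $p\neq0$ of $K$ satisfies both $a_tp=0$ and $\nu_t(\{p\cdot z\ne0\})=0$.
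\end{itemize}
Assumption (A1) holds if $K$ has interior points and the jumps are bounded. It also holds if prices are positive and $K$ contains the unit simplex. Assumption (A2) holds if $K$ is bounded or no asset is redundant, and it is used only for existence. By (A1), suprema of continuous functions over $K^0_t$ or $K$ can be taken over rational points, which settles their measurability.

Define $\I(t,y)=\int_{[t,T]}I(s,y)\,\kappa(ds)$. This function is finite and continuous, and it decreases strictly in $y$ from $\infty$ to $0$. Let $m(t,\cdot)$ be its inverse, with $m(t,0)=\infty$. Then
\[
U_2'(v)\le m(t,v)\le m(0,v).
\]
If $U_1(t,\cdot)=U_2$, then $m(t,v)=U_2'(v/(1+T-t))$. Without consumption, $m(t,v)=U_2'(v)$.

\begin{definition}
A portfolio $p\in K^0_t$ is \emph{critical} if some $n\in\R^d$ satisfies $n\cdot(q-p)\le0$ for all $q\in K^0_t$, but not for all $q\in K$. We say that \emph{the test holds} if, for a.e.\ $(\omega,t)$,
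\begin{equation}\label{T}
\Phi_t(p,v):=\int_{\{p\cdot z<-1/2\}}|z|\,m\bigl(t,v(1+p\cdot z)\bigr)\,\nu_t(dz)=\infty\quad\text{for all critical $p$ and all $v>0$.}\tag{T}
\end{equation}
\end{definition}

For $d=1$, the critical portfolios are the endpoints of $K^0_t$ that are interior to $K$.

We use drifts in the sense of $\sigma$-localization. A semimartingale $Z$ has \emph{drift} $dA$ if there are predictable sets $\Sigma_n\uparrow\Omega\times[0,T]$ such that $\int\one_{\Sigma_n}dZ$ is special with predictable finite variation part $\int\one_{\Sigma_n}dA$. A nonnegative semimartingale with nonpositive drift is a supermartingale, and one with zero drift is a local martingale; see \cite{Kal} and the appendix of \cite{KK}.

\begin{example}[Bounded expected returns]\label{bounded}
Let $\chi_t=\bigl(r_t+\sup_{p\in K^0_t}[g(t,p)+p\cdot b_t]\bigr)^+$, and suppose that $\int_0^T\chi_t\,dt\le C$ for a constant $C$. Then $X\exp(-\int\chi\,dt)$ is a supermartingale for every fund, so the market is tame. By Lemma \ref{pool}(ii) and concavity, $\vartheta(x)\le\int U(t,I(t,y))\,\kappa(dt)+\beta e^Cxy$ for every $y>0$. Hence
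\begin{equation}\label{growth}
\limsup_{x\to\infty}\vartheta(x)/x\le0.
\end{equation}
Condition \eqref{growth} is the primal form of the finiteness of the dual value in \cite{KS03}.
\end{example}

\begin{example}[Marked point processes]\label{mpp}
In \cite{JS14}, $d=1$ and a marked point process $(\tau_n,Y_n)$ with marks in $E$ has local characteristics $(\lambda_t,F_t(dy))$. The stock has drift $\mu_t$ between events and bounded relative jumps $f(\tau_n,Y_n)>-1$. Here $a=0$, the kernel $\nu_t$ is the image of $\lambda_tF_t$ under $f(t,\cdot)$ with the origin removed, and
\[
b_t=\mu_t-r_t+\lambda_t\int_Ef(t,y)\,F_t(dy).
\]
\end{example}

\section{Convex duality and main result}\label{sec4}

For $Q=K$ or $Q=K^0$, put
\[
\tg_Q(t,\zeta)=\sup_{p\in Q_t}[g(t,p)-p\cdot\zeta]\ge0.
\]
Let $H$ be a special semimartingale with $H,H_->0$. Define a predictable process $\sigma$ by $d\langle H^c,M^c\rangle_t=H_{t-}\sigma_t\,dt$. Define a predictable function $\varphi(t,z)\ge0$ by requiring that $(H_t/H_{t-})N(dz,dt)$ have compensator $\varphi(t,z)\nu_t(dz)\,dt$. Thus $\varphi$ is the conditional expectation of $H/H_-$ given the predictable $\sigma$-field and the jump size \cite[Section III.3c]{JaSh}.

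We call $H$ \emph{regular} if $\int_{|z|>1}|z|\varphi(t,z)\,\nu_t(dz)<\infty$ a.e. The sum $\sum|\Delta H||\Delta M|\one_{\{|\Delta M|\le1\}}$ is always locally integrable, by the Cauchy--Schwarz inequality. So for regular $H$ we can define
\begin{equation}\label{zeta}
\Lambda_t=\sigma_t+\int z\,(\varphi(t,z)-1)\,\nu_t(dz),\qquad\zeta_t=-b_t-\Lambda_t,
\end{equation}
where the integral converges absolutely a.e., and $[H,M]$ has drift $H_-\Lambda\,dt$. Write the drift of $dH/H_-$ as $-r\,dt-dA$. For a fund $X$ generated by $(\pi,\ell)$, the product rule shows that
\begin{equation}\label{drift}
\frac{d(HX)}{H_-X_-}\quad\text{has drift}\quad(\ell-\pi\cdot\zeta)\,dt-dA.
\end{equation}

\begin{definition}
A pair $(\pi,c)\in\A(x)$ and a regular $H$ \emph{solve the system} $\Sys{Q}$ if
\begin{itemize}
\item[(S1)] $c=I(\cdot,H)$ holds $\Prob\otimes\kappa$-a.e., and $\Ek[Hc]=xH_0$;
\item[(S2)] $\int_0^T\tg_Q(t,\zeta_t)\,dt<\infty$ a.s., and $H\exp\int[r_t+\tg_Q(t,\zeta_t)]\,dt$ is a local martingale;
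\item[(S3)] $g(t,\pi_t)-\pi_t\cdot\zeta_t=\tg_Q(t,\zeta_t)$ a.e.
\end{itemize}
\end{definition}

By (S1) and Lemma \ref{pool}(iii), $\pi\in K^0$ a.e. It follows that the solutions of $\Sys{K}$ are exactly the solutions of $\Sys{K^0}$ that satisfy
\begin{equation}\label{equal}
\tg_K(t,\zeta_t)=\tg_{K^0}(t,\zeta_t)\quad\text{a.e.}
\end{equation}

\begin{remark}\label{compare}
The system $\Sys{K}$ is that of \cite[Theorem 4.5]{JS14}. In Example \ref{mpp}, with the martingale representation used in \cite{JS14}, condition (S2) says that $H=H_0H^{\hat\varphi}$ in their notation, and then $\zeta=\zeta^{\hat\varphi}$. Condition (S3) is their (4.12). Condition (S1) says that $H_0=\mathcal Y^{\hat\varphi}(x)$, $c=c^{x,\hat\varphi}$ and $V=Y^{x,\hat\varphi}/H^{\hat\varphi}$; see \eqref{repr} below. Their (4.13) equates the jumps of the two sides of this last identity, and they deduce the identity from it.

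They also require that $\hat\varphi$ be locally bounded, that $\zeta$ have bounded paths, that $\mathcal X^{\hat\varphi}$ be finite everywhere, and that $\pi$ be bounded below and square integrable in time. We drop these side conditions, which verification does not need, and we impose (S3) only a.e. Our positive results concern this larger class of solutions. Our non-existence results hold a fortiori for theirs.
\end{remark}

A \emph{deflator} is a c\`adl\`ag process $H$ with $H,H_->0$ such that $HX$ is a supermartingale for every fund $X$. A market with a deflator is viable.

\begin{lemma}\label{budget}
If $H$ is a deflator, then $\Ek[Hc]\le xH_0$ for all $c\in\Cb(x)$. If $c\in\Cs(x)$ has wealth $V=X\xi$, then $Z=HV+\int_0^\cdot Hc\,dt$ is a supermartingale. If moreover $\Ek[Hc]=xH_0$, then $Z$ is a martingale and
\begin{equation}\label{repr}
H_\tau V_\tau=\E\Bigl[\int_{[\tau,T]}Hc\,d\kappa\Bigm|\F_\tau\Bigr]\quad\text{for all stopping times }\tau\le T.
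\end{equation}
\end{lemma}

\begin{proof}
We have $Z\ge0$ and $dZ=\xi\,d(HX)$ with $0\le\xi\le x$, so $Z$ is a supermartingale. Since $Z_0=xH_0$ and $Z_T\ge\int Hc\,d\kappa$, the claims for $\Cs(x)$ follow. Fatou's lemma extends the inequality to $\Cb(x)$.
\end{proof}

\begin{lemma}\label{defl}
Let $\hat c$ maximize $J$ over $\Cb(x)$, with $J(\hat c)<\infty$. Then there is a deflator $H$ such that $\hat c$ and $H$ satisfy \textup{(S1)}.
\end{lemma}

\begin{proof}
Put $Y=\partial_xU(\cdot,\hat c)$, and let $c\in\Cs(x)$ be bounded away from zero. As $h\downarrow0$, the quotients $[U(\cdot,\hat c+h(c-\hat c))-U(\cdot,\hat c)]/h$ increase to $Y(c-\hat c)$. They are integrable and have nonpositive integrals. Hence $\hat c>0$ holds $\Prob\otimes\kappa$-a.e., and $Y(c-\hat c)$ is integrable with nonpositive integral. Two different constants $c$ show that $Y$ and $Y\hat c$ are integrable. Mixing with a constant removes the lower bound on $c$. With $y=\Ek[Y\hat c]/x$, we obtain $\Ek[Yc]\le y$ for all $c\in\Cs(1)$.

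For $t<T$, let $\Cs_t$ consist of the plans that vanish on $[0,t]$ and satisfy $X_t\int c/X\,d\kappa\le1$ for some fund $X$. Set
\[
D_t=\operatorname*{ess\,sup}_{c\in\Cs_t}\E\Bigl[\int Yc\,d\kappa\Bigm|\F_t\Bigr],\qquad D_T=Y_T.
\]
Then $D_0\le y$. The family of conditional expectations is directed upwards, by pasting on sets in $\F_t$. Switching funds at time $t$ gives $(X_t/X_s)\Cs_t\subset\Cs_s$ for $s<t<T$ and any fund $X$. Also $(X_T/X_s)\one_{\{T\}}\in\Cs_s$. Hence $DX$ is a supermartingale.

Let $H_t$ be the right limit of $D$ along the rationals, and let $H_T=Y_T$. Then $HX$ is a c\`adl\`ag supermartingale, $H_0\le y$, and $H_t=D_t$ a.s.\ for all but countably many $t$. Since $H_T>0$, the process $H$ is a deflator.

When consumption is allowed, the plan $h^{-1}\one_{(t,t+h]}B/B_t$ lies in $\Cs_t$ for $t+h<T$. Letting $h\downarrow0$ gives $D_t\ge Y_t$ at every Lebesgue point of $t\mapsto Y_tB_t\in L^1(\Prob)$. So $H\ge Y$ holds $\Prob\otimes\kappa$-a.e. By Lemma \ref{budget}, $\Ek[H\hat c]\le xH_0\le xy=\Ek[Y\hat c]$. Therefore $H_0=y$, and $H=Y$ holds $\Prob\otimes\kappa$-a.e.
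\end{proof}

\begin{lemma}\label{local}
Let $H$ be a special semimartingale with $H,H_->0$.
\begin{itemize}
\item[(i)] Let $\pi$ be bounded and predictable, with $1+\pi\cdot\Delta M>0$. If $H\mathcal E(\int\pi\cdot dM)$ is special, then $\int_0^T\int_{|z|>1}|\pi_t\cdot z|\varphi(t,z)\,\nu_t(dz)\,dt<\infty$ a.s.
\item[(ii)] If $H$ is a deflator, then it is regular and $dA\ge\tg_{K^0}(t,\zeta_t)\,dt$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The process $\sum(H/H_-)(1+\pi\cdot\Delta M)\one_{\{|\Delta M|>1\}}$ has finitely many jumps. Each equals one plus a jump of the stochastic logarithm of $H\mathcal E(\int\pi\cdot dM)$, which is special. The process is therefore locally integrable, and its compensator $\int\int_{|z|>1}(1+\pi\cdot z)\varphi\,\nu_t(dz)\,dt$ is finite. The same holds with $0$ in place of $\pi$. Now use $|\pi\cdot z|\le2+\pi\cdot z$.

(ii) For $q\in K\cap\mathbb Q^d$, let $\pi^q_t=q$ if $\nu_t(\{1+q\cdot z\le0\})=0$, and let $\pi^q_t=0$ otherwise. Then $(\pi^q,g(\cdot,\pi^q))$ generates a fund, and $\pi^q_t=q$ whenever $q$ is interior to $K^0_t$. By (A1), these points span $\R^d$ and are dense in $K^0_t$. So (i) gives regularity. By \eqref{drift}, $dA\ge[g(t,\pi^q)-\pi^q\cdot\zeta]\,dt$. Take the supremum over the countably many $q$.
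\end{proof}

The next lemma compares the state price density with $m$. Its last part is in the spirit of \cite[Lemma 3.6]{KW}.

\begin{lemma}\label{bounds}
Let a deflator $H$ and a plan $c\in\Cs(x)$ with wealth $V$ satisfy \textup{(S1)}. Let $\tau\le T$ be a stopping time.
\begin{itemize}
\item[(i)] In a tame market,
\begin{equation}\label{lower}
2\beta k_\tau H_\tau\ge m(\tau,\beta k_\tau V_\tau).
\end{equation}
\item[(ii)] If $v\mapsto v\,\partial_xU(t,v)$ is nondecreasing for every $t$, then \eqref{lower} holds with $k=1$ in any market.
\item[(iii)] If $r=0$ and $\E[X_T\mid\F_\tau]\le3X_\tau$ for all funds, then $H_\tau\le6\,m(\tau,V_\tau/2)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i) and (ii), put $w=2\beta k_\tau H_\tau$ and $\Omega_1=\{\sup_{s\ge\tau}H_s\le w\}$. The maximal inequality for the supermartingale $HB$ gives $\Prob(\Omega_1\mid\F_\tau)\ge1-1/(2k_\tau)$.

(i) On $\Omega_1$ we have $\int_{[\tau,T]}c\,d\kappa\ge\I(\tau,w)$. By tameness and Lemma \ref{pool}(ii), this integral is at most $\beta k_\tau V_\tau$ with conditional probability at least $1/k_\tau$. So the $\F_\tau$-measurable inequality $\I(\tau,w)\le\beta k_\tau V_\tau$ has positive conditional probability, and hence holds a.s. This is \eqref{lower}.

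(ii) Here $yI(s,y)$ is nonincreasing in $y$, so $H_sI(s,H_s)\ge wI(s,w)$ on $\Omega_1$ for $s\ge\tau$. By \eqref{repr}, $H_\tau V_\tau\ge\frac12w\,\I(\tau,w)$. Thus $\I(\tau,w)\le V_\tau\le\beta V_\tau$.

(iii) Now put $w=m(\tau,V_\tau/2)$. Considering the cases $H_s\ge w$ and $H_s<w$ shows that $H_sc_s\le H_sI(s,w)+wc_s$. Since $H$ is a supermartingale, \eqref{repr} and Lemma \ref{pool}(ii) with $\beta=1$ give $H_\tau V_\tau\le H_\tau V_\tau/2+3wV_\tau$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Assume \textup{(A1)} and \textup{(A2)}.
\begin{itemize}
\item[(a)] Let the market be viable. If $\vartheta(x)<\infty$, then a pair in $\A(x)$ is optimal if and only if it solves $\Sys{K^0}$ with some $H$. The process $H$ is the same for all optimal pairs, the optimal wealth is given by \eqref{repr}, and $\vartheta(x)=\Ek[U(\cdot,I(\cdot,H))]$. If \eqref{growth} holds, then an optimal pair exists for every $x>0$.
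\item[(b)] Suppose that the test \eqref{T} holds. Let the market be tame, or let it be viable with $v\mapsto v\,\partial_xU(t,v)$ nondecreasing for every $t$. Then \textup{(a)} holds with $\Sys{K}$ in place of $\Sys{K^0}$.
\item[(c)] Suppose that the test \eqref{T} fails. Then for every sufficiently large $x$ there is a tame market $(r,b)$ in which an optimal pair with a bounded portfolio exists, but $\Sys{K}$ has no solution.
\end{itemize}
In particular, $\Sys{K}$ is necessary for optimality in all tame markets and for all initial wealths if and only if \eqref{T} holds.
\end{theorem}

\begin{proof}[Proof of (a)]
\emph{Sufficiency.} Let $(\hat\pi,\hat c)$ and $H$ solve $\Sys{K^0}$. By (S2) and \eqref{drift}, $HX$ has nonpositive drift for every fund, so $H$ is a deflator. This step does not use viability. For $c\in\Cb(x)$ we have $U(\cdot,c)\le U(\cdot,\hat c)+H(c-\hat c)$. A constant $c$ shows that $U(\cdot,\hat c)^-$ is integrable, and Lemma \ref{budget} then gives $J(c)\le J(\hat c)$.

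\emph{Necessity.} Let $(\hat\pi,\hat c)$ be optimal. Lemmas \ref{pool} and \ref{defl} give a deflator $H$ satisfying (S1), and a fund $\hat X$, generated by $(\hat\pi,g(\cdot,\hat\pi))$, that finances $\hat c$. In Lemma \ref{budget}, $Z$ is a martingale and $\xi$ is continuous and strictly positive. So $H\hat X$ is a local martingale. By \eqref{drift} and Lemma \ref{local},
\[
\tg_{K^0}(t,\zeta)\,dt\le dA=[g(t,\hat\pi)-\hat\pi\cdot\zeta]\,dt\le\tg_{K^0}(t,\zeta)\,dt.
\]
This proves (S2) and (S3).

\emph{Uniqueness.} The optimal plan is unique by strict concavity. By (S1) it determines $H_0$, and it determines $H$ up to a $\Prob\otimes\kappa$-null set. Then \eqref{repr}, applied to one fixed optimal wealth process, determines $H$.

\emph{Existence.} Assume \eqref{growth}, so that $\vartheta$ is finite. Take a maximizing sequence $c^n\in\Cs(x)$, each term bounded away from zero. After passing to convex combinations \cite[Lemma A1.1]{DS}, it converges $\Prob\otimes\kappa$-a.e.\ to some $\hat c$. The limit is finite by Lemma \ref{pool}(ii), viability and Fatou's lemma.

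As in \cite{KS03}, the sequence $U(\cdot,c^n)^+$ is uniformly integrable. Otherwise, along a subsequence, there would be $\alpha>0$ and disjoint sets $A_n$ with $\Ek[U(\cdot,c^n)\one_{A_n}]\ge\alpha$. Choose $x_1$ with $1\in\Cs(x_1)$. The plans $1+\sum_{j\le n}c^j\one_{A_j}\in\Cs(x_1+nx)$ would then have utility at least $n\alpha$ minus a constant, contrary to \eqref{growth}. Hence $J(\hat c)=\vartheta(x)$, and Lemma \ref{defl} gives a deflator $H$.

By Lemma \ref{pool}(iv), it remains to show that $\hat c\in\Cs(x)$. Following the idea of \cite{Ka}, we use the semimartingale topology. Let $V^n$ and $Z^n$ correspond to $c^n$ as in Lemma \ref{budget}, and put $Z_t=\E[\int H\hat c\,d\kappa\mid\F_t]$. We have $Z^n_T\ge\int Hc^n\,d\kappa$ and $\E Z^n_T\le xH_0=\Ek[H\hat c]$. Scheff\'e's lemma therefore gives $Hc^n\to H\hat c$ in $L^1(\Prob\otimes\kappa)$ and $Z^n_T\to Z_T$ in $L^1(\Prob)$. So the three nonnegative supermartingales
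\[
Z^n_t-\E[Z^n_T\mid\F_t],\qquad\E[(Z^n_T-Z_T)^+\mid\F_t],\qquad\E[(Z^n_T-Z_T)^-\mid\F_t]
\]
have initial values tending to zero. For a nonnegative supermartingale $W$ and predictable $|\theta|\le1$, Burkholder's inequality \cite{Me} bounds $u\,\Prob(\sup|\int\theta\,dW|>u)$ by a universal multiple of $W_0$. Thus $Z^n\to Z$ in the semimartingale topology.

Products and stochastic integrals are continuous in this topology \cite[Section 2.4]{Ka}. So $V^n$ converges to $V=(Z-\int_0^\cdot H\hat c\,dt)/H$, which satisfies $V_0=x$ and $V_T=\hat c_T$. Also $V,V_->0$, because $HV$ is a supermartingale with positive terminal value. Consequently
\[
\int(r+\ell^n)\,dt+\int\pi^n\cdot dL=\int\frac{dV^n+c^n\,dt}{V^n_-}\longrightarrow\int\frac{dV+\hat c\,dt}{V_-}.
\]
We now apply the main theorem of Czichowsky and Schweizer \cite{CS}. It states that the integrals of $G$-valued integrands form a closed set in the semimartingale topology if the projection of $G_t$ along the null investments of the integrator is closed a.e. The null investments of $(L_t,t)$ are the vectors $(p,-p\cdot b_t)$ with $a_tp=0$ and $\nu_t(\{p\cdot z\neq0\})=0$. By (A2), none of them except $0$ is a recession direction of $G_t$, so the projection is closed \cite[Theorem 9.1]{Ro}. The limit above has jumps $V/V_--1>-1$, and is therefore the stochastic logarithm of a fund. This fund finances $\hat c$.
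\end{proof}

\begin{proof}[Proof of (b)]
Let $(\pi,c)$ and $H$ solve $\Sys{K^0}$. We must prove \eqref{equal}. Apply \eqref{lower} along a sequence of stopping times exhausting the jumps of $M$. At these times $V_t=V_{t-}(1+\pi_t\cdot\Delta M_t)$. Since $k$ is predictable, the bound passes to the conditional expectation $\varphi$:
\[
2\beta k_tH_{t-}\varphi(t,z)\ge m\bigl(t,\beta k_tV_{t-}(1+\pi_t\cdot z)\bigr)\qquad\Prob\otimes dt\otimes\nu_t\text{-a.e.}
\]
The set $\{\pi_t\cdot z<-1/2\}$ is bounded away from the origin. So $|z|\varphi(t,z)$ is $\nu_t$-integrable on it, by the absolute convergence in \eqref{zeta}. Hence $\Phi_t(\pi_t,\beta k_tV_{t-})<\infty$ a.e., and \eqref{T} shows that $\pi_t$ is a.e.\ not critical.

By (S3), $\pi_t$ maximizes the finite concave function $p\mapsto g(t,p)-p\cdot\zeta_t$ over $K^0_t$. Some supergradient of this function at $\pi_t$ is therefore normal to $K^0_t$ \cite[Theorem 27.4]{Ro}. As $\pi_t$ is not critical, this supergradient is also normal to $K$. So $\pi_t$ maximizes the function over $K$, which gives \eqref{equal}.
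\end{proof}

\begin{proof}[Proof of (c)]
\emph{Step 1: localization.} Let $p$ be critical with normal $n$, and let $\gamma$ be a supergradient of $g(t,\cdot)$ at $p$. For large $s$, the vector $\zeta^*=\gamma-sn$ satisfies
\begin{equation}\label{bad}
g(t,p)-p\cdot\zeta^*=\tg_{K^0}(t,\zeta^*)<\tg_K(t,\zeta^*).
\end{equation}
Since \eqref{T} fails, measurable selection, (A1) and a countable decomposition give a non-null predictable set $\Gamma\subset\Omega\times(0,T)$, predictable processes $p$ and $\zeta^*$, a fixed basis $q^1,\dots,q^d$ of $\R^d$ and a constant $R\ge1$ with the following properties. On $\Gamma$, \eqref{bad} holds, the points $p_t$ and $2q^i$ lie in $K^0_t$, and
\[
|p_t|,\quad|q^i|,\quad|\zeta^*_t|,\quad\Phi_t(p_t,R),\quad\operatorname{tr}a_t+\int(|z|^2\wedge|z|)\,\nu_t(dz)
\]
are all at most $R$. Shrinking $\Gamma$, we may also assume that $g(t,\cdot)$ is bounded on the ball of radius $R+1$, uniformly on $\Gamma$.

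Let $\eta$ be the first time in $\Gamma$ at which $|\Delta M|>1/(2R)$, with $\eta=\infty$ if there is none. If $\Gamma\cap[0,\eta]$ were null, then $M$ would not jump on it, so $\eta=\infty$ and $\Gamma$ would be null. We may thus replace $\Gamma$ by $\Gamma\cap[0,\eta]$.

Choose $\eps>0$ with $\Prob(\int_0^T\one_\Gamma\,dt>0)>3\eps$. Put $h=U_2'(8R)/8$ and $h_1=6m(0,R/2)\ge h$. Fix any $x$ so large that $6m(0,x/2)\le\eps h$.

\medskip
\emph{Step 2: an auxiliary problem.} For $\delta>0$ let $\Gamma_\delta=\Gamma\cap\{\int_0^t\one_\Gamma\,ds\le\delta\}$, and write $q^0=p$. Consider $d+1$ assets with martingale parts $\int\one_{\Gamma_\delta}q^i\cdot dM$, $i=0,\dots,d$. Give them zero interest, zero margin payment, and the drift and constraint set
\[
b'=\delta^{-1}\one_{\Gamma_\delta}(1,0,\dots,0),\qquad K'=\Bigl\{\theta\in\R_+^{d+1}:\sum_i\theta^i\le1\Bigr\}.
\]
All of $K'$ is solvent, so (A1) and (A2) hold for this model. Example \ref{bounded} applies with $C=1$. In particular, its funds satisfy $\E[X_T\mid\F_\tau]\le3X_\tau$, and it is tame with $k=4$ and $\beta=1$. Part (a) provides an optimal pair $(\theta,c)$, with wealth $V$ and deflator $H$. By Lemma \ref{bounds} and the maximal inequality,
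\begin{gather}
U_2'(4V_t)/8\le H_t\le6\,m(t,V_t/2),\qquad t\in[0,T],\label{two}\\
\Prob\Bigl(\sup_{s\ge\tau}V_s>uV_\tau\Bigm|\F_\tau\Bigr)\le3/u,\qquad u>0.\label{max}
\end{gather}

Put $\pi=\one_{\Gamma_\delta}\sum_i\theta^iq^i$. Then $\pi\in K^0$, $|\pi|\le R$ and $V=V_-(1+\pi\cdot\Delta M)$. We have $|\pi\cdot\Delta M|\le1/2$ except possibly at $\eta$. At $\eta$ we have $1+\pi\cdot\Delta M\ge\min(1/2,1+p\cdot\Delta M)$, because $2q^i\in K^0$ for $i\ge1$.

Let $\varphi$ be the jump coefficient of $H$ with respect to the original $M$. We claim that
\[
\int_0^T\!\int_{|z|>1}|z|\varphi(t,z)\,\nu_t(dz)\,dt<\infty\quad\text{a.s.}
\]
On $\Gamma_\delta$ this follows from Lemma \ref{local}(i), applied to $q^i\one_{\Gamma_\delta}$ for $i=1,\dots,d$. Off $\Gamma_\delta$ the wealth does not jump, so \eqref{two} gives the pathwise bounded estimate $\varphi\le6m(0,V_-/2)/H_-$. This suffices because $M$ is a local martingale. Hence $H$ is regular, $[H,M]$ has locally integrable variation, and $\int_0^T|\Lambda_t|\,dt<\infty$.

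The auxiliary system now says that $\theta$ maximizes $\sum_i\theta^i(b'^{\,i}+\one_{\Gamma_\delta}q^i\cdot\Lambda)$ over $K'$, and that
\begin{equation}\label{alpha}
H\exp\int\alpha\,dt\ \text{ is a local martingale, where }\ \alpha=\theta\cdot b'+\pi\cdot\Lambda\ge0.
\end{equation}
On the set
\[
\Gamma^*=\Gamma_\delta\cap\{|\Lambda|<1/(2R\delta)\},
\]
the coefficient of $\theta^0$ exceeds $1/(2\delta)$ and the other coefficients are smaller than $1/(2\delta)$. So $\pi=p$ a.e.\ on $\Gamma^*$.

\medskip
\emph{Step 3: $\Gamma^*$ is not null for small $\delta$.} Let $\rho=\inf\{t:H_t>h\}\wedge T$. By \eqref{two}, $H_0\le\eps h$, and so $\Prob(\rho<T)\le\eps$. For $0<t\le\rho$ we have $H_{t-}\le h$. Then \eqref{two} gives $V_{t-}\ge2R$, and therefore
\begin{equation}\label{upper}
H_t\le h_1+6\,m\bigl(t,R(1+p_t\cdot\Delta M_t)\bigr)\one_{\{t=\eta,\ p_t\cdot\Delta M_t<-1/2\}}.
\end{equation}
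Since $\int H_-\Lambda\,dt$ is the compensator of $[H,M]$,
\[
W_\delta:=\E\int_0^\rho\one_{\Gamma_\delta}H_-|\Lambda|\,dt\le\E\int_0^\rho\one_{\Gamma_\delta}\bigl|d[H,M]\bigr|.
\]
By \eqref{upper} and $|\Delta H|\le\max(H,H_-)$, the jump at $\eta$ contributes at most $\delta(2R^2h_1+6R)$ to the right side. In the remaining part we may replace $H$ by $H\wedge h_1$. It\^o's formula for the square of the bounded nonnegative submartingale $h_1-H\wedge h_1$ shows that its expected quadratic variation is at most $h_1^2$. The Kunita--Watanabe and Cauchy--Schwarz inequalities then give
\begin{equation}\label{small}
W_\delta\le h_1\sqrt{R\delta}+\delta(2R^2h_1+6R).
\end{equation}

For small $\delta$, the event $\{\int_0^T\one_\Gamma\,dt\ge\delta,\ \rho=T,\ \sup V\le3x/\eps\}$ has probability at least $\eps$, by \eqref{max}. If $\Gamma^*$ were null, then $|\Lambda|\ge1/(2R\delta)$ a.e.\ on $\Gamma_\delta$, and \eqref{two} would give
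\[
W_\delta\ge\frac{\eps\,U_2'(12x/\eps)}{16R}.
\]
This contradicts \eqref{small} for small $\delta$. Fix $\delta$ such that $\Gamma^*$ is not null.

\medskip
\emph{Step 4: the market.} Let $\zeta=\zeta^*$ on $\Gamma^*$. Elsewhere, let $\zeta_t$ be the supergradient of least norm of $g(t,\cdot)$ at $\pi_t$. Then (S3) holds with $Q=K^0$. The process $\zeta$ is bounded on $\Gamma$. Off $\Gamma$ we have $\pi=0$ and $g(t,e_j)\le\zeta^j_t\le-g(t,-e_j)$, where the $e_j$ are the unit vectors. So $\zeta$ has integrable paths and $\tg_{K^0}(\cdot,\zeta)$ is bounded. Hence
\[
b=-\zeta-\Lambda,\qquad r=\alpha-\tg_{K^0}(\cdot,\zeta)
\]
defines a market for the original data. In this market,
\[
r+g(\cdot,\pi)+\pi\cdot b=\alpha-\pi\cdot\Lambda=\theta\cdot b'.
\]
So $(\pi,c)$ generates the same wealth $V$ as $(\theta,c)$ did in the auxiliary problem. Condition (S1) is inherited, and (S2) is \eqref{alpha}. Thus $(\pi,c)$ and $H$ solve $\Sys{K^0}$.

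By the sufficiency argument in (a), $H$ is a deflator, the market is viable, and $(\pi,c)$ is optimal with the finite value $J(c)$. By \eqref{bad}, condition \eqref{equal} fails on $\Gamma^*$. Since $H$ is unique and determines $\zeta$, the system $\Sys{K}$ has no solution.

\medskip
\emph{Step 5: tameness.} We first show that $H$ is constant on $[\eta,T]$. On $\{\eta<T\}$ put $w=m(\eta,V_\eta)$ and $\bar c=I(\cdot,w)$. After $\eta$ we have $dV=-c\,dt$, so both $c$ and $\bar c$ have $\kappa$-integral $V_\eta$ over $[\eta,T]$. By \eqref{repr} and the supermartingale property of $H$,
\[
\E\Bigl[\int_{[\eta,T]}(H-w)(c-\bar c)\,d\kappa\Bigm|\F_\eta\Bigr]=H_\eta V_\eta-\E\Bigl[\int_{[\eta,T]}H\bar c\,d\kappa\Bigm|\F_\eta\Bigr]\ge0.
\]
The integrand on the left is negative unless $H=w$. So $H=w$ holds $\kappa$-a.e.\ on $[\eta,T]$, and by \eqref{repr} it holds on the whole interval.

Let $X$ be a fund of the new market and $\tau\le T$ a stopping time. By \eqref{max} and Markov's inequality, with conditional probability at least $1/2$ we have both $H_TX_T\le4H_\tau X_\tau$ and $V_T\le12V_\tau$. On $\{\tau\ge\eta\}$ this gives $X_T\le4X_\tau$. On $\{\tau<\eta\}$ we have $V_\tau/V_{\tau-}\in[1/2,3/2]$, where $V_{0-}=x$. There \eqref{two} and $H_T=U_2'(V_T)$ give $X_T\le k_\tau X_\tau$, with
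\[
k_t=\frac{24\,m(0,V_{t-}/4)}{U_2'(18V_{t-})}\ge24.
\]
This process is finite and predictable, so the market is tame.
\end{proof}

\begin{remark}
The test is exact for the class of tame markets built on the given data. When it fails, $\Sys{K}$ may still be solvable for a particular $(r,b)$, and part (a) reduces that question to \eqref{equal}. The proof of (b) is pointwise: in a tame market, \eqref{equal} holds a.e.\ on the set of $(\omega,t)$ where the integrals in \eqref{T} diverge.
\end{remark}

\section{Examples}\label{sec5}

\subsection{Marked point processes with bounded coefficients}

In the time-homogeneous case of Example \ref{mpp}, the test remains exact under the boundedness assumptions on the coefficients made in \cite{JS14}.

\begin{cor}
In Example \ref{mpp}, let the filtration be generated by the marked point process, and let $\lambda$, $F$, $f$ and $g$ not depend on $(\omega,t)$. Suppose that $K^0$ is a compact interval with non-empty interior. The following are equivalent.
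\begin{itemize}
\item[(i)] The system $\Sys{K}$ has a solution for all bounded predictable $r,\mu$ and all $x>0$.
\item[(ii)] For each endpoint $p$ of $K^0$ that is interior to $K$, all $t<T$ and all $v>0$,
\[
\int_Em\bigl(t,v(1+pf(y))\bigr)\,F(dy)=\infty.
\]
\end{itemize}
\end{cor}

\begin{proof}
The measure $\nu$ is finite, $|z|$ is bounded above and away from zero on $\{-1\le pz<-1/2\}$, and $m$ is nonincreasing in $t$. So (ii) is equivalent to \eqref{T}. It implies (i) by Example \ref{bounded} and Theorem \ref{main}(b).

Suppose that (ii) fails at $t_0<T$. Run the proof of Theorem \ref{main}(c) with constant $p$ and $\zeta^*$, with $\Gamma=(t_0,T)\cap[0,\tau_1]$, and with $3\eps<\Prob(\tau_1>T)$. The argument of Step 5 shows that $H$ is constant from $\tau_1$ on, so $\Lambda=0$ after $\tau_1$. Before $\tau_1$, the process $H$ coincides with its deterministic path on the atom $\{\tau_1>T\}$, which is bounded away from zero. Since $\Prob(\rho<T)\le\eps$, we have $\rho=T$ on that atom, and hence $\rho\ge\tau_1\wedge T$ a.s. Now \eqref{upper} and $\Phi_t(p,R)\le R$ show that $\Lambda$ is bounded. So $\alpha$, $r$, $b$ and $\mu$ are bounded, and (i) fails.
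\end{proof}

\subsection{Evaluating the test}

\begin{example}
Let $d=1$, $K=[0,\infty)$ and $U_1(t,\cdot)=U_2$. Let the jumps be $e^y-1$ and arrive at a constant rate, where the law $F$ of $y$ has support unbounded below and $\int e^yF(dy)<\infty$. The diffusion part and $g$ are arbitrary. Then $K^0=[0,1]$, the only critical portfolio is $p=1$, and \eqref{T} reads
\[
\int_{-\infty}^0U_2'(ve^y)\,F(dy)=\infty\quad\text{for all }v>0.
\]
Take $U_2'(v)=v^{\gamma-1}$ with $\gamma<1$. If $F$ has density proportional to $e^{\chi y}$ for $y<0$, the test holds exactly when $1-\gamma\ge\chi$. If $F$ is Gaussian, it fails for every $\gamma$.

Now let $F$ be Gaussian with variance $s^2$, and let $U_2'(v)=\exp(\chi\ln^2v)$ near zero. The test holds exactly when $2\chi s^2>1$. At $2\chi s^2=1$ the integral diverges for small $v$ and converges for large $v$, so the quantifier over $v$ in \eqref{T} matters.
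\end{example}

\begin{cor}
The test holds for all utilities if and only if, a.e., every critical $p$ satisfies $\nu_t(\{1+p\cdot z=0\})>0$. This is the case when each $\nu_t$ has finite support.
\end{cor}

\begin{proof}
Sufficiency follows from $m(t,0)=\infty$. If the condition fails, select a critical $p_t$ violating it on a non-null predictable set $\Gamma$ on which $\int_{\{p\cdot z<-1/2\}}|z|\,\nu_t(dz)$ is bounded. The image of $\one_\Gamma\one_{\{p\cdot z<-1/2\}}|z|\,\nu_t(dz)\,dt\,d\Prob$ under $1+p\cdot z$ is a finite measure on $(0,1/2)$. Such a measure integrates some continuous, strictly decreasing function $U_2'$ with $U_2'(0+)=\infty$ and $U_2'(\infty)=0$. With $U_1(t,\cdot)=U_2$, we get $\Phi_t(p_t,1+T)<\infty$ a.e.\ on $\Gamma$.

If $\nu_t$ has finite support and $1+p\cdot z>0$ on it, then $K^0_t$ and $K$ agree near $p$, so $p$ is not critical.
\end{proof}

\subsection{Optimal martingale measures}

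Let $g=0$, $K=\R^d$ and $r=0$. Assume that prices are strictly positive and that there is no consumption. Then (S2) forces $\zeta=0$, so $\Sys{K}$ makes $H$ a local martingale deflator. Suppose that there are constants $0<\gamma_1<1$, $\gamma_2\ge\gamma_1$ and $C$, and an equivalent local martingale measure with density process $Z$, such that
\begin{equation}\label{kw}
\frac1C\Bigl(\frac wv\Bigr)^{\gamma_1}\le\frac{U_2'(v)}{U_2'(w)}\le C\Bigl(\frac wv\Bigr)^{\gamma_2},\qquad
\E\Bigl[\Bigl(\frac{Z_\tau}{Z_T}\Bigr)^{(1-\gamma_1)/\gamma_1}\Bigm|\F_\tau\Bigr]\le C
\end{equation}
for all $0<v\le w$ and all stopping times $\tau\le T$. Kramkov and Weston \cite[Theorem 3.4 and Lemma 3.2]{KW} prove that the primal and dual optimizers then exist, and that the dual optimizer is of class (D). Their Theorem 5.1 adds $\sigma$-boundedness to conclude that it is a martingale.

\begin{cor}
In this setting, under \textup{(A1)}, \textup{(A2)}, \eqref{kw} and \eqref{T}, the dual optimizer is a multiple of the density process of an equivalent local martingale measure.
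\end{cor}

\begin{proof}
The process $Z$ is a deflator. Markov's inequality for $Z_TX_T/(Z_\tau X_\tau)$ and for $Z_\tau/Z_T$ shows that the market is tame with a constant $k$. By Theorem \ref{main}(b), the optimal portfolio solves $\Sys{K}$ with some $H$. The dual optimizer also satisfies \eqref{repr} and has the same terminal value, so it equals $H$. A local martingale of class (D) is a martingale.
\end{proof}

For example, let $d=1$ and let the jumps be uniform on $[-1/2,1/2]$ and arrive at a constant rate. The reciprocal of the fund with $\pi=2$ is not $\sigma$-bounded, so \cite[Theorem 5.1]{KW} does not apply. The critical portfolios are $\pm2$, and the test holds exactly when $U_2(0)=-\infty$.

\subsection{A market that is not tame}

For general utilities, viability alone does not suffice in Theorem \ref{main}(b).

\begin{example}
Let $d=1$, $K=[0,\infty)$, $g=0$, $x=1$ and $U_1(t,v)=U_2(v)=-1/v$. Let $M_t=t+\sum_{\tau_n\le t}Y_n$, where the $\tau_n$ form a Poisson process of rate $2$ and the $Y_n$ are independent and uniform on $(-1,0)$. Then $K^0=[0,1]$ and \eqref{T} holds.

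For $t<T$, the function $u\mapsto\int_{[t,T]}e^{-u(s-t)}\,\kappa(ds)$ decreases continuously from $1$ to $0$ on $[1,\infty)$. On $\{\tau_1<T\}$, choose $u$ so that it equals $1+Y_1$ for $t=\tau_1$. Define
\[
(r_t,b_t,\pi_t,c_t,H_t)=
\begin{cases}
(-1,\ 1,\ 1,\ 1,\ 1),&t\le\tau_1,\\
\bigl(2u,\ 0,\ 0,\ e^{u(t-\tau_1)},\ e^{-2u(t-\tau_1)}\bigr),&t>\tau_1.
\end{cases}
\]
Then $V=1$ before $\tau_1$, and the choice of $u$ gives $V_T=c_T$. Moreover $c=H^{-1/2}=I(\cdot,H)$, and $HV+\int_0^\cdot Hc\,dt=1+M_{\cdot\wedge\tau_1}$ is a martingale. Since $H$ is continuous and of finite variation, $\zeta=-b$ and $\tg_{K^0}(t,\zeta_t)=\one_{\{t\le\tau_1\}}$. So $\Sys{K^0}$ holds, the market is viable, and $(\pi,c)$ is optimal. But $\tg_K(t,\zeta_t)=\infty$ for $t\le\tau_1$, so $\Sys{K}$ has no solution.
\end{example}

\end{document}
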